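# Boltzmann Law of Price Adjustment and the Selection of Market Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract** Nesterov and Shikhman proved that quasi-monotone price adjustment approaches the set of market equilibria. We ask which equilibrium it selects, and whether the agents' participation frequencies converge. We answer both questions for markets with a sharp, positive equilibrium price, when excess supplies are observed with random shocks of any fixed positive size. The shocks are centered and i.i.d., have a bounded density and finite fourth moments, and are isotropic after scaling. The confidence parameters grow regularly and faster than $\sqrt t$. Then the rescaled prices converge in total variation to a Boltzmann law, whose energy is the directional derivative of the total excessive revenue. Consequently, the expected allocation converges to an equilibrium given by ratios of volumes. The frequencies themselves may diverge with probability one. Our limit theorem holds at a sharp minimum of any Lipschitz convex function. Without constraints, it also covers the optimal parameters of order $\sqrt t$.

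**Keywords** Principle of least revenue • Equilibrium selection • Quasi-monotone subgradient method • Sharp minimum • Gibbs distribution • Price dispersion

## 1 Introduction

Feynman called the Boltzmann law "the summit of statistical mechanics" [5]. This law tells us what becomes of an extremal principle when the system is shaken. A particle in a potential $V$, exposed to friction and random collisions, does not come to rest at the minimum. Its position $q$ and velocity $v$ acquire a density proportional to

$$\exp\left(-\frac{V(q)+\frac12|v|^2}{\theta}\right).$$

Of all the details of the collisions, only the temperature $\theta$ is remembered.

Nesterov and Shikhman [18] proposed an extremal principle for markets: equilibrium prices minimize a convex potential $\mathscr E$, the total excessive revenue. Their agents adjust prices by the quasi-monotone subgradient method [17]. However, even a unique equilibrium price $p^*$ need not determine who trades. Some agents just break even, and the market may clear in many ways by rationing them. In [18, Sect. 2.1] their participation levels are interpreted as limits of the frequencies with which they trade. The theorems there give convergence only to the *set* of equilibria. So, which equilibrium is selected? And do these limits exist?

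We study these questions when the observed excess supplies carry random shocks, which may be arbitrarily small. We assume that $p^*$ is positive and that $\mathscr E$ grows at least linearly away from it. The shocks are centered and i.i.d., with a bounded density, finite fourth moments, and a covariance matched to the scaling of prices. The confidence parameters $\chi_t$ of the method grow regularly, with exponent $\nu<1$, and faster than $\sqrt t$. Under these assumptions we prove:

> The rescaled price deviation $\chi_t(p[t]-p^*)$ has a limiting density proportional to $\exp(-\mathscr E'(p^*;q)/\theta)$.

The temperature is $\theta=\sigma^2/(3-2\nu)$, where $\sigma^2$ is the scaled variance of the shocks. Nothing else about their distribution matters. There are three consequences.

- *Selection.* The expected allocation converges to an equilibrium determined by volumes in the polar body of $\partial\mathscr E(p^*)$. It depends neither on $\sigma$ nor on $\nu$.
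- *Frequencies.* Logarithmic time averages converge to this equilibrium in mean square. Ordinary frequencies diverge almost surely in a market with three goods and two consumers.
- *Dispersion.* When producers with fixed outputs of one good set their own prices, the rescaled markups over the lowest price become exponentially distributed.

Let us compare with earlier work. For the stochastic quasi-monotone method, upper bounds on the expected error are known [12]. The central limit theorems for momentum methods in [8, 13] concern smooth objectives. Those for constrained and nonsmooth problems [3, 4] describe Gaussian fluctuations along an active manifold. At a sharp minimum this manifold is a point, and the limit degenerates. Non-Gaussian limits have been studied for constant step-size methods without momentum, at flat minima [20, 21] and for nonsmooth contractive maps [22]. We are not aware of an earlier limit law for the quasi-monotone method at a sharp minimum. Ours is explicit, and it needs no polyhedral or other structure of the convex objective.

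The analogy between stochastic momentum methods and Langevin dynamics is well known, see e.g. [2]. Rigorous discretization results usually assume a Lipschitz gradient [14], or let the noise act directly on the position [7]. Here the force is discontinuous, the noise acts only on the velocity, and the friction vanishes. During one oscillation, friction removes energy of order $t^{-1/2}$. A single discrete step across a kink can change the energy by just as much. Our main task is to prove that these errors cancel.

For that, we adapt ideas from kinetic regularity theory [1, 9], Nash's smoothing argument [16], and the entropy production method [10]. Maximal entropy was proposed as a postulate for markets by Foley [6]. Here, the Boltzmann law is derived from a given price adjustment.

Section 2 recalls the market model and adds the shocks. In Sect. 3 we prove the limit theorem for convex minimization. Section 4 applies it to regulation, trade and auction. The lemmas are proved in the Appendix.

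**Notation.** We write $|\cdot|$ for the Euclidean norm, $x^{(j)}$ for the coordinates of $x$, and $x_+$ for its positive part. The vector of ones is $\mathbf 1$, and $f'(x;q)$ is the directional derivative. For functions on $\mathbb R^{2n}$, $\|\cdot\|$ denotes the $L^2$-norm. The total variation distance is $\|\cdot\|_{TV}$. Positive constants $c,C$ may change from line to line.

## 2 Excessive Revenue Model with Shocks

### 2.1 Agents and Equilibria

We recall the model of [18], with $n$ goods, $K$ producers and $I$ consumers. Profits and expenditures are

$$\pi_k(p)=\max_{y\in\mathscr Y_k}\ \langle p,y\rangle-c_k(y),\qquad e_i(p)=\min_{x\in\mathscr X_i}\ \langle p,x\rangle .$$

The sets $\mathscr Y_k,\mathscr X_i\subset\mathbb R^n_+$ are nonempty, compact and convex. The costs $c_k$ are convex and continuous. Given fixed costs $\kappa_k$ and wealths $w_i$, the total excessive revenue is

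$$\mathscr E(p)=\sum_{k=1}^K(\pi_k(p)-\kappa_k)_++\sum_{i=1}^I(w_i-e_i(p))_+ .$$

It is convex and Lipschitz on $\mathbb R^n$.

A *proper response* to $p$ consists of participation levels $\alpha_k,\beta_i\in[0,1]$ and bundles $\alpha_ky_k$, $\beta_ix_i$, where $y_k$ and $x_i$ are optimal at $p$. The level of an agent must be one if the surplus $\pi_k(p)-\kappa_k$ or $w_i-e_i(p)$ is positive, and zero if it is negative. Proper responses to $p$ form a compact convex set. Their excess supplies $\sum_k\alpha_ky_k-\sum_i\beta_ix_i$ form the subdifferential $\partial\mathscr E(p)$. A price $p^*>0$ together with a proper response is a *market equilibrium* if the excess supply vanishes.

We call $p^*$ *sharp* if $0\in\operatorname{int}\partial\mathscr E(p^*)$. If $\mathscr E$ is piecewise linear, a positive equilibrium price is sharp exactly when it is unique.

### 2.2 Price Adjustment

During the adjustment, agents participate fully if their surplus is nonnegative, and abstain otherwise. Optimal bundles are chosen by fixed Borel rules. We denote the resulting response by $a(p)$, and its excess supply by $\nabla\mathscr E(p)$.

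The regulator observes this excess supply with a shock $\xi[t]$. Starting from $p[0]\ge0$ and $z[-1]=0$, the scheme of [18, Sect. 4.1] becomes

$$
\begin{aligned}
z[t]&=z[t-1]+\nabla\mathscr E(p[t])+\xi[t],\\
p^{+(j)}[t]&=\frac{\zeta^{(j)}}{\chi_t}\left(-z^{(j)}[t]\right)_+,\quad j=1,\dots,n,\\
p[t+1]&=\frac{t+1}{t+2}\,p[t]+\frac1{t+2}\,p^+[t].
\end{aligned}\tag{REG}
$$

Here $\zeta^{(j)}>0$ are scaling coefficients, and $\chi_t>0$ are confidence parameters.

## 3 Quasi-Monotone Method at a Sharp Minimum

Let $X\subset\mathbb R^n$ be closed and convex, $x_0\in X$, and $z_{-1}=0$. We consider the method

$$
\begin{aligned}
z_t&=z_{t-1}+\nabla f(x_t)+\xi_t,\\
x_t^+&=\arg\min_{x\in X}\left\{\langle z_t,x\rangle+\tfrac{\chi_t}{2}|x|^2\right\},\\
x_{t+1}&=\tfrac{t+1}{t+2}\,x_t+\tfrac1{t+2}\,x_t^+
\end{aligned}\tag{SM}
$$

under the following assumptions.

**(A1)** The function $f$ is convex and $L$-Lipschitz on $\mathbb R^n$, $\nabla f$ is a Borel selection of its subgradients, and $0\in\operatorname{int}\partial f(x^*)$.

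**(A2)** The shocks $\xi_t$ are i.i.d. They have a bounded density, zero mean, covariance $\sigma^2\mathrm{Id}$, and finite fourth moments.

**(A3)** The parameters $\chi_t>0$ are nondecreasing, and their increments $\iota_t=\chi_t-\chi_{t-1}$ satisfy
$$t\iota_t/\chi_t\to\nu\in(0,1),\qquad t(\iota_{t+1}-\iota_t)\to0 .$$

**(A4)** Either $X=\mathbb R^n$, or $x^*\in\operatorname{int}X$ and $\chi_t/\sqrt t\to\infty$.

For example, $\chi_t=(t+1)^\nu$ and $\chi_t=\sqrt{(t+1)\ln(t+2)}$ satisfy (A3).

Let $\mathscr F_t$ be generated by $\xi_0,\dots,\xi_t$. Put $\varepsilon_t=(t+1)^{-1/2}$, and define position and velocity by

$$q_t=\chi_t(x_t-x^*),\qquad v_t=-\varepsilon_t(z_t+\chi_tx^*).$$

Further, set

$$h(q)=f'(x^*;q),\qquad H(q,v)=h(q)+\tfrac12|v|^2,\qquad \Gamma=\tfrac32-\nu,\qquad \theta=\frac{\sigma^2}{2\Gamma}.$$

By (A1) we have $h(q)\ge c|q|$. Let $\rho^*$ be the probability density proportional to $e^{-H/\theta}$.

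**Theorem 1 (Boltzmann Law).** *Under (A1)–(A4), the law of $(q_t,v_t)$ converges to $\rho^*$ in total variation. Moreover,*

$$\mathbb E\left\|\operatorname{Law}(q_t,v_t\mid\mathscr F_s)-\rho^*\right\|_{TV}\to0\quad\text{as }\ \frac{t}{s+1}\to\infty. \tag{1}$$

*The rescaled error $\chi_t(f(x_t)-f(x^*))$ converges in distribution to the Gamma law with shape $n$ and scale $\theta$.*

The last limit does not depend on $f$ at all.

*Remark 1.* Isotropy cannot be dropped. Take $f(x)=|x^{(1)}|+|x^{(2)}|$ with independent shocks of different variances. Theorem 1, applied to each coordinate, gives two different temperatures.

For the proof, we rewrite (SM) as a mechanical system. Put

$$V_t(q)=\chi_t\left(f(x^*+q/\chi_t)-f(x^*)\right),\qquad G_t(q)=\nabla f(x^*+q/\chi_t),$$

and $g_t=G_t(q_t)$, $b_t=\iota_tx^*$. Then $V_t\to h$ locally uniformly, and $G_t\to\nabla h$ almost everywhere [19, Theorems 10.8 and 24.6]. By (A3), $\chi_t=t^{\nu+o(1)}$, hence $b_t\to0$.

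Let $\hat v_t=\varepsilon_t\chi_t(x_t^+-x^*)$. This is the projection of $v_t$ onto $X_t=\varepsilon_t\chi_t(X-x^*)$. Now (SM) reads

$$q_{t+1}=\mu_t(q_t+\varepsilon_t\hat v_t),\qquad v_{t+1}=\lambda_tv_t-\varepsilon_{t+1}(g_{t+1}+b_{t+1}+\xi_{t+1}), \tag{2}$$

where

$$\mu_t=\frac{(t+1)\chi_{t+1}}{(t+2)\chi_t}=1-\frac{1-\nu+o(1)}{t},\qquad \lambda_t=\frac{\varepsilon_{t+1}}{\varepsilon_t}=1-\frac{1+o(1)}{2t}.$$

Both $q_{t+1}$ and $g_{t+1}$ are $\mathscr F_t$-measurable.

Our first lemma is a second-moment version of the estimates in [12, 17]. Define

$$W_t=V_t(q_t)+\langle b_t,q_t\rangle+\max_{y\in X_t}\left\{\langle v_t,y\rangle-\tfrac12|y|^2\right\}.$$

Throughout, $T_0$ is a sufficiently large constant.

**Lemma 1.** *For $t\ge T_0$ we have $W_t\ge c|q_t|+\frac12|\hat v_t|^2$ and*
$$\mathbb E(W_{t+1}^2\mid\mathscr F_t)\le(1-c/t)W_t^2+C/t .$$

Induction and the maximal inequality for nonnegative supermartingales give, for $t,S\ge T_0$,

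$$\mathbb EW_t^2\le C,\qquad \mathbb P\Big(\max_{S\le t\le\Lambda S}W_t>M\Big)\le\frac{C_\Lambda}{M^2}. \tag{3}$$

Fix $B>0$. A *free run* is the recursion (2) with $X=\mathbb R^n$, started at some time $T\ge T_0$ from a deterministic state with $W_T\le B$. In a free run $\hat v_t=v_t$, and $W_t$ is comparable to $|q_t|+|v_t|^2$. The bounds (3) hold from time $T$ on.

Lemmas 2–5 concern free runs at times $t,S\ge4T$. **All constants and all terms $o(1)$ in these lemmas are uniform over free runs with the given $B$.**

Let $A_t(q,v)=(\mu_t(q+\varepsilon_tv),\lambda_tv)$. We write $A_t\rho$ for the image of a density $\rho$ under this map.

**Lemma 2 (Smoothing).** *The pair $(q_t,v_t)$ has a density $\rho_t$ with $\|\rho_t\|\le C$. There are numbers $m_t\ge0$ such that*

$$\sum_{S\le t\le2S}m_t^2\le CS,\qquad \|\rho_t-A_{t-1}\rho_{t-1}\|\le C\varepsilon_tm_t .$$

*For each $4\le R\le\sqrt t$ there is a function $\rho_t^R$ with*

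$$\|\rho_t^R\|_{C^1}\le C_R,\qquad \|\rho_t-\rho_t^R\|\le Cm_t/R. \tag{4}$$

The energy error of one step is the defect of the trapezoidal rule:

$$D_t(q,v)=V_t(q+u)-V_t(q)-\tfrac12\langle G_t(q)+G_t(q+u),u\rangle,\qquad u=\frac{v/\varepsilon_t-q}{t+2}.$$

At the point $(q_t,v_t)$, the vector $u$ equals $u_t=\chi_t(x_{t+1}-x_t)$, and $G_t(q_t+u_t)=g_{t+1}$.

**Lemma 3 (Cancellation at Kinks).** *For $S\le S'\le2S$,*
$$\sum_{S\le t<S'}\mathbb ED_t(q_t,v_t)=o(1)\quad\text{as }S\to\infty .$$

Consider the relative entropy $\mathscr K_t=\int\rho_t\ln(\rho_t/\rho^*)$. By Lemma 2 and (3), $0\le\mathscr K_t\le C$. A *test field* is a smooth map $\psi:\mathbb R^{2n}\to\mathbb R^n$ for which $|\psi|/(1+|v|)$ and $\nabla_v\psi$ are bounded.

**Lemma 4 (Entropy Balance).** *There are numbers $J_t$ such that, for $S\le S'\le2S$,*

$$\mathscr K_{S'}-\mathscr K_S=-\sum_{S\le t<S'}\frac{J_t}{t}+o(1). \tag{5}$$

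*For every fixed test field $\psi$,*

$$J_t\ge\sigma^2\int\left(\operatorname{div}_v\psi-\frac{\langle v,\psi\rangle}{\theta}-\frac{|\psi|^2}{2}\right)\rho_t-o(1). \tag{6}$$

*In particular, $J_t\ge-o(1)$.*

**Lemma 5 (Identification).** *Consider a sequence of free runs, with blocks $\mathscr I\subset[S,2S]$ of $\lfloor\sqrt S\rfloor$ consecutive times, where $S\to\infty$. Suppose that the average of $|J_t|$ over $\mathscr I$ tends to zero, and that the average of $m_t^2$ stays bounded. Then $\min_{t\in\mathscr I}\mathscr K_t\to0$.*

*Proof of Theorem 1.* **1.** Take any sequence of free runs and times $t$ with $t/T\to\infty$. We claim that $\mathscr K_t\to0$.

Let integers $l\to\infty$ grow slowly along the sequence, and put $S_0=\lfloor2^{-l}t\rfloor$. We can arrange that $S_0\ge4T$ and $S_0\to\infty$. We can also arrange that the errors in (5) and in $J_s\ge-o(1)$, at times beyond $S_0$, are $o(1/l)$. Summing (5) over dyadic intervals gives

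$$\sum_{S_0\le s<t}\frac{|J_s|}{s}\le C,\qquad \mathscr K_t\le\min_{S_0\le s\le t}\mathscr K_s+o(1).$$

Hence the average of $|J_s|$ is at most $C/l$ on one of the dyadic intervals $[S,2S)$. By Lemma 2, this interval contains a block of length $\lfloor\sqrt S\rfloor$ on which the average of $l|J_s|+m_s^2$ is at most $C$. Lemma 5 proves the claim.

**2.** We return to (SM) and fix $\delta>0$. By (3), choose $B$ such that $\mathbb P(W_T>B)\le\delta$ for all $T\ge T_0$. By step 1 and Pinsker's inequality, there is $\Lambda$ such that $\|\rho_t-\rho^*\|_{TV}\le\delta$ for all free runs and all $t\ge\Lambda T$.

Given a large $t$, put $T=\lfloor t/\Lambda\rfloor$. By (A4), $X_s$ contains a ball around the origin whose radius $r_s$ tends to infinity. If $W_s<r_s^2/2$, then $\hat v_s$ lies in the interior of $X_s$, so that $\hat v_s=v_s$. By (3), this holds for all $s\in[T,t]$ with probability $1-o(1)$.

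On the event $W_T\le B$, start a free run from $(q_T,v_T)$ with the same shocks. It agrees with (SM) until time $t$, except on an event of probability $o(1)$. Thus the expectation in (1) is at most $2\delta+o(1)$ for $s=T$. By convexity of the distance, the same holds for all $s\le T$. This proves (1), and with it the convergence in total variation.

**3.** The rescaled error equals $V_t(q_t)$, so its limit is the law of $h(q)$ under $\rho^*$. Since the volume of $\{h\le\tau\}$ is proportional to $\tau^n$, this is the stated Gamma law. □

## 4 Selection of Equilibria

### 4.1 Regulation

We make the following assumption on (REG).

**(M)** The equilibrium price $p^*$ is positive and sharp. The scaled shocks $\big(\sqrt{\zeta^{(j)}}\,\xi^{(j)}[t]\big)_j$ satisfy (A2). The parameters satisfy (A3) and $\chi_t/\sqrt t\to\infty$.

The covariance condition says that the shocks of different goods are uncorrelated, and that the scaling coefficients are inversely proportional to their variances.

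From now on, $h(q)=\mathscr E'(p^*;q)$. The set $\mathscr P=\{h\le1\}$ is the polar body of $\partial\mathscr E(p^*)$.

**Theorem 2 (Selection by Volume).** *Assume (M). Then $\chi_t(p[t]-p^*)$ converges in total variation to the density proportional to $e^{-h/\theta}$. The limit $a^0(q)=\lim_{\tau\downarrow0}a(p^*+\tau q)$ exists for almost all $q$, and*

$$a^*=\frac1{\operatorname{vol}\mathscr P}\int_{\mathscr P}a^0(q)\,dq$$

*forms a market equilibrium with $p^*$. Moreover,*

$$\mathbb Ea(p[t])\to a^*,\qquad \frac1{\ln t}\sum_{s=1}^t\frac{a(p[s])}{s}\to a^*\ \text{ in mean square}.$$

*Proof.* In the variables $x^{(j)}=p^{(j)}/\sqrt{\zeta^{(j)}}$, the scheme (REG) is (SM) with $X=\mathbb R^n_+$. Theorem 1 gives the first assertion.

Consider a producer. By [19, Theorem 24.6], the optimal bundle at $p^*+\tau q$ converges to an element of $\partial\pi_k(p^*)$ whenever $\pi_k'(p^*;\cdot)$ is differentiable at $q$. This holds for almost all $q$. For the participation level there are three cases.

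- If $\pi_k(p^*)\ne\kappa_k$, the level is constant near $p^*$.
- If $\pi_k(p^*)=\kappa_k$ and $0\in\partial\pi_k(p^*)$, it equals one everywhere.
- Otherwise, the convex function $\pi_k'(p^*;\cdot)$ takes a negative value, so its zero set is null. Outside this set, its sign determines the level for small $\tau$.

Consumers are treated in the same way, using $-e_i$. Thus $a^0(q)$ exists almost everywhere. It is a proper response to $p^*$ with excess supply $\nabla h(q)$.

By convexity, $a^*$ is also a proper response. Since $a^0$ is constant on rays, polar coordinates show that $a^*$ is its mean under the density proportional to $e^{-h/\theta}$. The identity $\int\nabla h\,e^{-h/\theta}dq=0$ shows that $a^*$ clears the market.

Finally, (1) and dominated convergence give

$$\mathbb E\left|\mathbb E(a(p[t])\mid\mathscr F_s)-a^*\right|\to0\quad\text{as }t/(s+1)\to\infty .$$

Hence $\mathbb Ea(p[t])\to a^*$, and $\mathbb E\langle a(p[s])-a^*,a(p[s'])-a^*\rangle\to0$ as $s'/s\to\infty$. In the square of the logarithmic average, the pairs with $s\le s'\le\Lambda s$ have total weight at most $C_\Lambda/\ln t$. The last assertion follows. □

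Thus, the selected participation level of an agent is the fraction of the volume of $\mathscr P$ taken by price deviations which keep this agent solvent. If $\partial\mathscr E(p^*)$ is a polytope, its vertices are weighted by the cone volumes of the polar polytope. These weights are known in geometry as the Wachspress coordinates of the origin [11].

### 4.2 Participation Frequencies

Let $n\ge2$. One producer supplies the bundle $\mathbf 1$ at no cost. Two consumers have the same wealth $w_1=w_2=n$. The first one is rigid, while the second accepts some substitution:

$$\mathscr X_1=\{\mathbf 1\},\qquad \mathscr X_2=\{x:\ \langle\mathbf 1,x\rangle=n,\ |x-\mathbf 1|\le r\},\qquad 0<r\le1 .$$

At $p^*=\mathbf 1$ both break even, and every split $\beta_1+\beta_2=1$ gives an equilibrium. Let $q^\perp$ be the component of $q$ orthogonal to $\mathbf 1$. Then

$$h(q)=\langle\mathbf 1,q\rangle_++\left(r|q^\perp|-\langle\mathbf 1,q\rangle\right)_+ .$$

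This is positive for $q\neq0$, so $p^*$ is sharp.

**Theorem 3 (Divergence of Frequencies).** *In this market, let all $\zeta^{(j)}=1$, and assume (M).*

(i) *For every $r\in(0,1]$, the selected levels are $\beta_1^*=\frac1{n+1}$ and $\beta_2^*=\frac n{n+1}$.*

(ii) *If $n\ge3$, then with probability one the frequency $\frac1{t+1}\sum_{s=0}^t\beta_1(p[s])$ has no limit.*

*Proof.* (i) The first consumer is active exactly when the price deviation lies in $\mathscr C=\{q:\langle\mathbf 1,q\rangle\le0\}$. The part of $\mathscr P$ inside $\mathscr C$ is the cone $r|q^\perp|+|\langle\mathbf 1,q\rangle|\le1$. The remaining part is the cylinder $r|q^\perp|\le1$, $0<\langle\mathbf 1,q\rangle\le1$. They have the same base and height, so their volumes are in the ratio $1:n$.

(ii) We first show that the Markov chain $(q_t,v_t)$ has a trivial tail. For a tail event $E$, write $\mathbb P(E\mid\mathscr F_t)=\varphi_t(q_t,v_t)$. By (1), the constants $\int\varphi_t\rho^*$ converge in $L^1$ to $\mathbb P(E\mid\mathscr F_s)$. Hence $E$ is independent of every $\mathscr F_s$, and $\mathbb P(E)\in\{0,1\}$.

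Suppose that the frequency converges with positive probability. Then it converges almost surely to a constant, which is $\beta_1^*$ by Theorem 2.

Following an idea of Mazur [15], we use a conserved quantity. Choose orthonormal vectors $\mathbf e,\mathbf e'$ orthogonal to $\mathbf 1$, and consider the angular momentum

$$\ell(q,v)=\langle\mathbf e,q\rangle\langle\mathbf e',v\rangle-\langle\mathbf e',q\rangle\langle\mathbf e,v\rangle,\qquad \ell_t=\ell(q_t,v_t).$$

Under $\rho^*$, the conditional mean of $\ell^2$ given $q$ is $\theta(\langle\mathbf e,q\rangle^2+\langle\mathbf e',q\rangle^2)$. Its average over the cone is smaller than over the cylinder, since the cross-sections of the cone are smaller balls. By homogeneity, $\ell$ is not independent of the event $q\in\mathscr C$. So there is a bounded Lipschitz function $\Phi$ with

$$\varkappa=\int\left(1_{\mathscr C}(q)-\beta_1^*\right)\Phi(\ell(q,v))\,\rho^*\ne0 .$$

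The vectors $(g_t+b_t)^\perp$ and $q_t^\perp$ are linearly dependent. Therefore, whenever $\hat v_t=v_t$, (2) gives

$$\ell_{t+1}=\mu_t\lambda_t\ell_t-\varepsilon_{t+1}\ell(q_{t+1},\xi_{t+1}).$$

By (3), the last term is a martingale difference with variance at most $C/t$. Also, $\hat v_t=v_t$ on all of $[S,2S]$ with probability $1-o(1)$. For $0<\delta<1$ and $S\le t\le(1+\delta)S$, we obtain

$$\mathbb E|\Phi(\ell_t)-\Phi(\ell_S)|\le C\sqrt\delta+o(1).$$

Let $Y_S$ be the average of $1_{\mathscr C}(q_t)-\beta_1^*$ over this window. By Theorem 1,

$$\left|\mathbb E[Y_S\Phi(\ell_S)]-\varkappa\right|\le C\sqrt\delta+o(1).$$

However, convergence of the frequency forces $Y_S\to0$ almost surely. For small $\delta$, this is a contradiction. □

By (i), an arbitrarily small flexibility earns the share $n/(n+1)$ of the supply. Statement (ii) is consistent with convergence to the set of equilibria. It shows that, under shocks, participation levels cannot in general be defined as limits of ordinary frequencies.

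### 4.3 Trade and Auction

In the trade design [18, Sect. 4.2], producers set individual prices and consumers pay the lowest one. In the auction design [18, Sect. 4.3], consumers bid and producers receive the highest bid. The two adjustments are given by the recursion (REG) for the convex potentials

$$\sum_k(\pi_k(p_k)-\kappa_k)_++\sum_i\Big(w_i-e_i\big(\min_kp_k\big)\Big)_+$$

and

$$\sum_k\Big(\pi_k\big(\max_ip_i\big)-\kappa_k\Big)_++\sum_i(w_i-e_i(p_i))_+ .$$

We let all price setters use the same $\chi_t$, and resolve ties by a Borel rule.

**Theorem 4 (Dispersion of Prices).** *Consider a market for one good with a sharp equilibrium price $p^*>0$. Let the parameters and the vector of the price setters' shocks be as in (M).*

(i) *Under trade, suppose that each producer supplies a fixed amount $y_k>0$ at no cost. Then $(\chi_t(p_k[t]-p^*))_k$ converges in total variation to a random vector $q$ with the following law. Producer $k$ is the cheapest with probability $y_k/\sum_ly_l$. Given this event, the markups $q_l-q_k$, $l\ne k$, are independent and exponential with means $\theta/y_l$. Independently of the markups, $\min_lq_l$ has the limit law of Theorem 2.*

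(ii) *Under auction, suppose that each consumer needs a fixed amount $x_i>0$, with $p^*x_i<w_i$. Then the same holds for the highest bid and the discounts from it, with $x_i$ in place of $y_k$.*

*Proof.* Put $m=\min_lq_l$. The directional derivative of the trade potential at $p^*\mathbf 1$ is

$$\mathscr E'(p^*;m)+\sum_ly_l(q_l-m).$$

It is positive for $q\ne0$, so Theorem 1 applies after scaling. On the region $q_k=m$, use the coordinates $m$ and $q_l-m$, $l\ne k$. The Jacobian is one, and the density factorizes as stated. The mass of this region is proportional to $\prod_{l\ne k}\theta/y_l$, hence to $y_k$.

For the auction, put $m=\max_iq_i$. The directional derivative is then $\mathscr E'(p^*;m)+\sum_ix_i(m-q_i)$, and the same argument applies. □

## 5 Conclusions

Under assumption (M), the total excessive revenue determines more than the equilibrium price.

- *Fluctuations* of prices follow a Boltzmann law with an explicit temperature.
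- *Rationing* of marginal agents is given, in expectation, by volumes in a polar body.
- *Frequencies* converge on the logarithmic time scale, but may diverge on the ordinary one.

Our results do not cover the adjustment without shocks, non-sharp minima, zero prices, or anisotropic shocks. Parameters of exact order $\sqrt t$ are covered only without constraints.

## Appendix

*Proof of Lemma 1.* Put $f_t(x)=f(x)-f(x^*)+\langle b_t,x-x^*\rangle$. For large $t$, (A1) and (A3) give

$$f_t(x)\ge c|x-x^*|,\qquad f_{t+1}\le(1+o(1/t))f_t .$$

Since $0\in X_t$, we have $\langle v_t-\hat v_t,\hat v_t\rangle\ge0$. The lower bound for $W_t$ follows.

Define $\Phi_t(y)=\max_{x\in X}\{\langle y,x-x^*\rangle-\frac{\chi_t}2|x-x^*|^2\}$. Then

$$W_t=\frac{\chi_t}{t+1}\Big((t+1)f_t(x_t)+\Phi_t(v_t/\varepsilon_t)\Big).$$

We have $\Phi_{t+1}\le\Phi_t$. The gradient of $\Phi_t$ is $1/\chi_t$-Lipschitz, and equals $x_t^+-x^*$ at $v_t/\varepsilon_t$. With $g=g_{t+1}+b_{t+1}$, this yields

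$$\Phi_{t+1}(v_{t+1}/\varepsilon_{t+1})\le\Phi_t(v_t/\varepsilon_t)-\langle g+\xi_{t+1},x_t^+-x^*\rangle+\frac{|g+\xi_{t+1}|^2}{2\chi_t}.$$

Now $g\in\partial f_{t+1}(x_{t+1})$, and $x_t^+-x^*=(t+1)(x_{t+1}-x_t)+(x_{t+1}-x^*)$. Hence

$$\langle g,x_t^+-x^*\rangle\ge(t+2)f_{t+1}(x_{t+1})-(t+1)f_{t+1}(x_t).$$

Combining these inequalities and using $\nu<1$, we get

$$0\le W_{t+1}\le\left(1-\frac ct\right)W_t-\mu_t\varepsilon_t\langle\xi_{t+1},\hat v_t\rangle+\frac Ct\left(1+|\xi_{t+1}|^2\right).$$

Square this, and use $|\hat v_t|^2\le2W_t$. Then $\mathbb E(W_{t+1}^2\mid\mathscr F_t)\le(1-c/t)W_t^2+C(W_t+1)/t$. Young's inequality absorbs the linear term. □

*Proof of Lemma 2.* **1. Dissipation.** Let $S\ge T$. Given the state at time $S$, (2) and (A2) show that $q_{S+2}$ has a density bounded by $CS^n$. Given $\mathscr F_{S+1}$, the density of $v_{S+2}$ is bounded by $CS^{n/2}$. Hence

$$\|\rho_{S+2}\|^2\le\|\rho_{S+2}\|_\infty\le CS^{3n/2}. \tag{7}$$

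Let $\gamma$ be the characteristic function of a shock. Take the Fourier transform in $v$, with dual variable $\eta$. Then $\rho_t$ arises from $A_{t-1}\rho_{t-1}$ by multiplication with

$$M_t(q,\eta)=e^{\mathrm i\varepsilon_t\langle\eta,G_t(q)+b_t\rangle}\gamma(\varepsilon_t\eta).$$

The shocks have a density and a nondegenerate covariance, and $G_t+b_t$ is bounded. Therefore

$$1-|M_t|^2\ge c\min\{1,\varepsilon_t^2|\eta|^2\},\qquad |1-M_t|\le C\min\{1,\varepsilon_t|\eta|\}.$$

For $t\ge T+3$, define $d_t\ge0$ by $\varepsilon_t^2d_t^2=\|A_{t-1}\rho_{t-1}\|^2-\|\rho_t\|^2$. Let $\Pi_R$ be the projection onto the frequencies $|\eta|\le R$. For $R\le2/\varepsilon_t$, Plancherel's identity gives

$$\|\rho_t-A_{t-1}\rho_{t-1}\|\le C\varepsilon_td_t,\qquad \|\rho_t-\Pi_R\rho_t\|\le Cd_t/R. \tag{8}$$

Since $\det A_t=1+O(1/t)$, for $T+2\le s\le s'\le4s$ we also have

$$\|\rho_{s'}\|^2+\frac1s\sum_{s<t\le s'}d_t^2\le C\|\rho_s\|^2. \tag{9}$$

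**2. From velocity to position.** For $t-\sqrt t\ge T+2$, define

$$m_t=\max_{1\le N\le\sqrt t}\ \frac1N\sum_{t-N<s\le t}d_s .$$

In particular, $m_t\ge d_t$. Let $4\le R\le\sqrt t$ and $N=\lfloor\sqrt t/R\rfloor$. Choose $s\in(t-2N,t-N]$ with $d_s\le2m_t$, and put $A=A_{t-1}\cdots A_s$.

Summing the first bound in (8) gives $\|\rho_t-A\rho_s\|\le Cm_t/R$. Applying the second bound at times $s$ and $t$, we obtain

$$\|\rho_t-\Pi_RA\Pi_R\rho_s\|\le Cm_t/R .$$

The map $A$ has the form $(q,v)\mapsto(\mu q+\tau v,\lambda v)$, with $0<\lambda\le1$ and $\tau\ge1/(3R)$. Let $\omega$ be the variable dual to $q$. The Fourier transform of $\Pi_RA\Pi_R\rho_s$ is supported where $|\eta|\le R$ and $|\tau\omega+\lambda\eta|\le R$. This set is contained in

$$\Omega_R=\{(\omega,\eta):\ |\omega|\le6R^2,\ |\eta|\le R\}.$$

Let $\rho_t^R$ be the orthogonal projection of $\rho_t$ onto the frequencies in $\Omega_R$. Since the Fourier transform of a probability density is bounded by one, we obtain (4) and

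$$\|\rho_t\|^2\le CR^{3n}+Cm_t^2/R^2. \tag{10}$$

**3. Uniform bound.** Let $S\ge T$ and $4\le R\le\sqrt S/4$. Take $S+2\le s<s'\le2S$ with $s'-s\ge S/R$. For $t$ in the second half of $(s,s']$, the number $m_t$ involves only indices in $(s,s']$. By the Hardy–Littlewood maximal inequality in $\ell^2$ and (9), one such $t$ satisfies $m_t^2\le CR\|\rho_s\|^2$. Now (9) and (10) yield

$$\|\rho_{s'}\|^2\le C_0R^{3n}+\frac{C_0}{R}\|\rho_s\|^2 .$$

Put $R_j=2^j\max\{4,C_0\}$, and let $l$ be the last index with $R_l\le\sqrt S/4$. Define $s_0=2S$ and $s_{j+1}=s_j-\lceil S/R_j\rceil$. Then $s_{l+1}\ge S+2$. Iterating the last inequality, and using (7) and (9), we get

$$\|\rho_{2S}\|^2\le C_0\sum_{j=0}^lR_j^{3n}2^{-j(j-1)/2}+C\,2^{-l(l+1)/2}S^{3n/2}.$$

The right-hand side is bounded, since $2^l$ is of order $\sqrt S$. Thus $\|\rho_t\|\le C$ for $t\ge2T$. For $S\ge4T$, the bound on $\sum m_t^2$ follows from (9) and the maximal inequality. □

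*Proof of Lemma 3.* Put $\varepsilon=S^{-1/2}$. All times below lie in $[S,2S]$.

**1. Integrals in phase space.** For a fixed ball $\mathscr B\subset\mathbb R^{2n}$ and a function $\varphi$ supported in $\mathscr B$, we claim that

$$\int_{\mathscr B}|D_t|\le C_{\mathscr B}\,\varepsilon^2,\qquad \left|\int\varphi D_t\right|\le C_{\mathscr B}\,\varepsilon^3\|\varphi\|_{C^1}. \tag{11}$$

By mollification and dominated convergence, we may assume that $V_t$ is smooth, convex and $L$-Lipschitz. Then

$$D_t(q,v)=\int_0^1\left(\tfrac12-\tau\right)\langle\nabla^2V_t(q+\tau u)u,u\rangle\,d\tau .$$

The norm of the Hessian is at most $\Delta V_t$. By the divergence theorem, the integral of $\Delta V_t$ over a fixed ball is at most $CL$.

For fixed $v$ and $\tau$, substitute $q'=q+\tau u$. The Jacobian is $1+O(\varepsilon^2)$, and $u(q,v)=(1+O(\varepsilon^2))\,u(q',v)$. Since $|u|=O(\varepsilon)$ on $\mathscr B$, the first bound follows.

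Moreover, $\varphi(q,v)=\varphi(q',v)+O(\varepsilon\|\varphi\|_{C^1})$. Hence the integral over phase space does not depend on $\tau$, up to $O(\varepsilon^3\|\varphi\|_{C^1})$. As $\int_0^1(\frac12-\tau)\,d\tau=0$, the second bound follows.

**2. Sums along a path.** Convexity gives $|D_t(q_t,v_t)|\le\frac12\langle g_{t+1}-g_t,u_t\rangle$. Let $\mathscr I$ be a block of at most $\sqrt S$ consecutive times, starting at $s$. Summation by parts yields

$$\sum_{t\in\mathscr I}|D_t(q_t,v_t)|\le L|u_s|+L\sum_{t\in\mathscr I}|u_{t+1}-u_t| .$$

By the definition of $u_t$,

$$(t+3)(u_{t+1}-u_t)=\left(\frac{v_{t+1}}{\varepsilon_{t+1}}-\frac{v_t}{\varepsilon_t}\right)-(q_{t+1}-q_t)-u_t .$$

By (2) and (3), the right-hand side and $u_s/\varepsilon$ have bounded second moments. Thus

$$\mathbb E\Big(\sum_{t\in\mathscr I}|D_t(q_t,v_t)|\Big)^2\le C\varepsilon^2. \tag{12}$$

The same identities hold along a trajectory of the maps $A_t$, where $v_t/\varepsilon_t$ is constant. If such a trajectory meets $\mathscr B$ during $\mathscr I$, it stays in a fixed bounded set during $\mathscr I$. Along it, therefore,

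$$\sum_{t\in\mathscr I}|D_t|\le C_{\mathscr B}\,\varepsilon. \tag{13}$$

**3. Localization.** Let $0\le\vartheta\le1$ be smooth, compactly supported, and equal to one on $\{|q|+|v|^2\le M\}$. Apply the Cauchy–Schwarz inequality, (3) and (12) to each of $O(\sqrt S)$ blocks. This gives

$$\sum_{S\le t<S'}\int(1-\vartheta)|D_t|\,\rho_t\le C/M,$$

with $C$ independent of $M$. It remains to prove the lemma for $\vartheta D_t$, with $\vartheta$ fixed.

**4. Cancellation.** Fix $R\ge4$, and put $N=\lfloor\sqrt S/R\rfloor$. Split $[S,S')$ into blocks $[s,s+N)$ and at most two shorter blocks. The shorter ones contribute $O(\varepsilon)$ by (12). By Lemma 2, one of the $N$ possible offsets satisfies

$$\sum_sm_s\le CS/N\le CR\sqrt S,$$

where $s$ runs over the starting times of the full blocks.

On a full block, define recursively

$$\Psi_{s+N}=0,\qquad \Psi_t=\vartheta D_t+\Psi_{t+1}\circ A_t .$$

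By (13), $\|\Psi_t\|_\infty\le C\varepsilon$. By (11), $\|\Psi_t\|_{L^1}\le CN\varepsilon^2$. Hence $\|\Psi_t\|\le C\varepsilon/\sqrt R$. Telescoping gives

$$\sum_{s\le t<s+N}\int\vartheta D_t\,\rho_t=\int\Psi_s\rho_s^R+\int\Psi_s(\rho_s-\rho_s^R)+\sum_{s<t<s+N}\int\Psi_t(\rho_t-A_{t-1}\rho_{t-1}).$$

The first term on the right is the sum of the integrals of $D_t$ against $\vartheta\cdot A_{t-1}\cdots A_s\rho_s^R$. By (4) and (11), it is at most $C_RN\varepsilon^3$ in absolute value. By Lemma 2, the other terms are bounded by

$$\frac{C\varepsilon}{\sqrt R}\Big(\frac{m_s}{R}+\varepsilon\sum_{s<t<s+N}m_t\Big).$$

The total over all blocks is at most $C_R\,\varepsilon+C/\sqrt R$. Let $S\to\infty$, and then $R\to\infty$. □

*Proof of Lemma 4.* **1. Energy.** By convexity,

$$h(q)\le V_t(q)\le\langle G_t(q),q\rangle\le V_t(2q)-V_t(q)\le L|q| .$$

Use (3), the locally uniform convergence $V_t\to h$, and $\mathbb E|q_{t+1}-q_t|=O(\varepsilon_t)$. It follows that $V_t(q_t)$, $\langle g_t,q_t\rangle$, $\langle g_{t+1},q_t\rangle$ and $\langle g_{t+1},q_{t+1}\rangle$ all have expectation $\mathbb Eh(q_t)+o(1)$. Note also that

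$$V_{t+1}(q_{t+1})=\frac{\chi_{t+1}}{\chi_t}\Big(V_t(q_t)+\tfrac12\langle g_t+g_{t+1},u_t\rangle+D_t(q_t,v_t)\Big).$$

Together with (2), this gives the following increments from $t$ to $t+1$. They are valid in expectation, up to $o(1/t)$.

$$
\begin{array}{l|l}
\text{Quantity}&\text{Increment}\\ \hline
V_t(q_t)&D_t(q_t,v_t)+\frac{\varepsilon_t}2\langle g_t+g_{t+1},v_t\rangle-\frac{1-\nu}{t}h(q_t)\\[3pt]
\frac12|v_t|^2&-\varepsilon_t\langle g_{t+1}+b_{t+1},v_t\rangle+\frac1{2t}\left(|g_{t+1}|^2+n\sigma^2-|v_t|^2\right)\\[3pt]
\frac{\varepsilon_t}2\langle g_t,v_t\rangle&\frac{\varepsilon_t}2\langle g_{t+1}-g_t,v_t\rangle-\frac1{2t}|g_{t+1}|^2\\[3pt]
\langle b_t,q_t\rangle&\varepsilon_t\langle b_{t+1},v_t\rangle\\[3pt]
-(1-\nu)\varepsilon_t\langle q_t,v_t\rangle&\frac{1-\nu}{t}\left(h(q_t)-|v_t|^2\right)
\end{array}
$$

The sum of the left column has expectation $\int H\rho_t+o(1)$. The sum of the right column is $D_t+\frac\Gamma t(n\theta-|v_t|^2)$. By Lemma 3,

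$$\int H(\rho_{S'}-\rho_S)=\sum_{S\le t<S'}\frac\Gamma t\left(n\theta-\mathbb E|v_t|^2\right)+o(1). \tag{14}$$

**2. Entropy.** Write $\operatorname{Ent}\rho=-\int\rho\ln\rho$. It is finite for $\rho_t$ by Lemma 2 and (3). Put

$$Y=(q_{t+1},v_{t+1}),\qquad Y'=Y+(0,\varepsilon_{t+1}\xi_{t+1}).$$

Then $Y'$ is independent of $\xi_{t+1}$. It is the image of $(q_t,v_t)$ under $A_t$, followed by a Borel shear which preserves Lebesgue measure. So its density $\rho'$ satisfies

$$\operatorname{Ent}\rho'=\operatorname{Ent}\rho_t+n\ln(\mu_t\lambda_t)=\operatorname{Ent}\rho_t-\frac{n\Gamma+o(1)}t .$$

Define

$$\mathscr M_t=\operatorname{Ent}\rho_{t+1}-\operatorname{Ent}\rho',\qquad J_t=t\mathscr M_t+\frac\Gamma\theta\,\mathbb E|v_t|^2-2n\Gamma .$$

Up to an additive constant, $\mathscr K_t=\theta^{-1}\int H\rho_t-\operatorname{Ent}\rho_t$. Thus (14) gives (5).

**3. Entropy production.** Write $\xi=\xi_{t+1}$. Let $F(\xi,y)>0$ satisfy $\mathbb EF(\xi,y)=1$ for every $y$. By Jensen's inequality,

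$$\mathbb E\ln\frac{F(\xi,Y)\rho_{t+1}(Y)}{\rho'(Y')}\le\ln\mathbb E\int F(\xi,y)\rho_{t+1}(y)\,dy=0 .$$

Hence $\mathscr M_t\ge\mathbb E\ln F(\xi,Y)$.

Take $F=1-\varepsilon_{t+1}\langle\xi',\phi(y)\rangle$, where $\phi$ is a compactly supported test field and $\xi'$ is a bounded, centered function of $\xi$. For large $t$, Taylor expansion yields

$$t\mathscr M_t\ge\mathbb E\left[\langle\xi',\nabla_v\phi(Y')\xi\rangle-\tfrac12\langle\xi',\phi(Y')\rangle^2\right]-o(1).$$

We can take $\xi'$ arbitrarily close to $\xi$ in mean square. Also, $\mathbb E|Y'-(q_t,v_t)|=O(\varepsilon_t)$. Therefore

$$t\mathscr M_t\ge\sigma^2\int\left(\operatorname{div}_v\phi-\tfrac12|\phi|^2\right)\rho_t-o(1).$$

By smooth cutoffs and (3), this extends to all test fields. Substituting $\phi=v/\theta+\psi$ and $\sigma^2=2\Gamma\theta$, we obtain (6). □

*Proof of Lemma 5.* It suffices to prove the assertion along a subsequence of any given subsequence. For a test field $\psi$, put

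$$Q_t(\psi)=\int\left(\theta\operatorname{div}_v\psi-\langle v,\psi\rangle\right)\rho_t .$$

Applying (6) to $\pm\delta\psi$ gives $c\delta|Q_t(\psi)|\le|J_t|+C\delta^2+o(1)$ for every $\delta>0$. So $Q_t(\psi)\to0$ along any times with $J_t\to0$. Likewise, the average of $|Q_t(\psi)|$ over $\mathscr I$ tends to zero.

**1. Velocity.** Choose $t_1$ in the first third of $\mathscr I$ and $t_2$ in the last third, such that $J_{t_1},J_{t_2}\to0$ and $m_{t_1}\le C$. By (4), the densities $\rho_{t_1}$ are precompact in $L^2$ on each ball. By (3), they are tight. Hence, along a subsequence, $\rho_{t_1}\to\rho$ in $L^1$.

Since $Q_{t_1}(\psi)\to0$, we have $\theta\nabla_v\rho+v\rho=0$ in the sense of distributions. Thus $\rho$ is the product of a density $\varrho(q)$ and the centered Gaussian density in $v$ with covariance $\theta\,\mathrm{Id}$.

**2. Position.** Let $\varphi\in C_c^\infty(\mathbb R^n)$. By (2),

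$$\varphi(q_{t+1})=\varphi(q_t)+\varepsilon_t\langle v_t,\nabla\varphi(q_t)\rangle+O\left(\varepsilon_t^2(1+W_t)\right). \tag{15}$$

So $\mathbb E\varphi(q_t)$ has the increment $-\varepsilon_tQ_t(\nabla\varphi)+O(\varepsilon_t^2)$. It follows that $\mathbb E\varphi(q_t)\to\int\varphi\varrho$, uniformly in $t\in\mathscr I$.

By tightness and $\|\rho_t\|\le C$, this convergence extends to bounded Borel functions $\varphi$. For the same reasons, the almost everywhere convergence $G_t\to\nabla h$ gives $\mathbb E|g_t-\nabla h(q_t)|\to0$.

Return to $\varphi\in C_c^\infty(\mathbb R^n)$, and let $\mathbf e_j$ be a coordinate vector. By (2) and (15), the quantity $\mathbb E[\varphi(q_t)v_t^{(j)}]=-Q_t(\varphi\mathbf e_j)$ has the increment

$$\varepsilon_t\Big(\theta\,\mathbb E\partial_j\varphi(q_t)-Q_t\big(v^{(j)}\nabla\varphi\big)-\mathbb E\big[\varphi(q_{t+1})g_{t+1}^{(j)}\big]+o(1)\Big).$$

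Sum these increments from $t_1$ to $t_2-1$. Both boundary terms tend to zero, while the sum of $\varepsilon_t$ stays between two positive constants. Therefore

$$\int(\theta\,\partial_j\varphi-\varphi\,\partial_jh)\,\varrho=0 .$$

This says that $\theta\nabla\varrho=-\varrho\nabla h$. In particular, $\varrho\in W^{1,1}(\mathbb R^n)$, and $\varrho e^{h/\theta}$ is constant. Hence $\rho=\rho^*$.

**3. Relative entropy.** Put $\Theta=(\ln(\rho_{t_1}/\rho^*))_+$. Since $\rho_{t_1}\to\rho^*$ in $L^1$, the function $\Theta$ tends to zero in $\rho_{t_1}$-probability. Moreover, $\Theta\le(\ln\rho_{t_1})_++H/\theta+C$. Lemma 2 and (3) then give $\int\Theta^2\rho_{t_1}\le C$. We conclude that $\mathscr K_{t_1}\le\int\Theta\rho_{t_1}\to0$. □

## References

1. Bouchut, F.: Hypoelliptic regularity in kinetic equations. J. Math. Pures Appl. **81**, 1135–1159 (2002)
2. Chen, T., Fox, E., Guestrin, C.: Stochastic gradient Hamiltonian Monte Carlo. In: Proceedings of the 31st International Conference on Machine Learning (2014)
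3. Davis, D., Drusvyatskiy, D., Jiang, L.: Asymptotic normality and optimality in nonsmooth stochastic approximation. arXiv:2301.06632 (2023)
4. Duchi, J., Ruan, F.: Asymptotic optimality in stochastic optimization. Ann. Stat. **49**, 21–48 (2021)
5. Feynman, R.P.: Statistical Mechanics: A Set of Lectures. Benjamin, Reading (1972)
6. Foley, D.K.: A statistical equilibrium theory of markets. J. Econ. Theory **62**, 321–345 (1994)
7. Fruehwirth, L., Habring, A.: Ergodicity of Langevin dynamics and its discretizations for non-smooth potentials. arXiv:2411.12051 (2024)
8. Gadat, S., Panloup, F., Saadane, S.: Stochastic heavy ball. Electron. J. Stat. **12**, 461–529 (2018)
9. Golse, F., Saint-Raymond, L.: Velocity averaging in $L^1$ for the transport equation. C. R. Math. **334**, 557–562 (2002)
10. Guo, M.Z., Papanicolaou, G.C., Varadhan, S.R.S.: Nonlinear diffusion limit for a system with nearest neighbor interactions. Commun. Math. Phys. **118**, 31–59 (1988)
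11. Ju, T., Schaefer, S., Warren, J., Desbrun, M.: A geometric construction of coordinates for convex polyhedra using polar duals. In: Symposium on Geometry Processing (2005)
12. Kungurtsev, V., Shikhman, V.: Regularized quasi-monotone method for stochastic optimization. arXiv:2107.03779 (2021)
13. Lee, Y., Zummo, J., Wu, W.B.: A nonlinear time-series theory for constant-step SGD with momentum. arXiv:2610.16034 (2026)
14. Leimkuhler, B., Paulin, D., Whalley, P.A.: Contraction and convergence rates for discretized kinetic Langevin dynamics. arXiv:2302.10684 (2023)
15. Mazur, P.: Non-ergodicity of phase functions in certain systems. Physica **43**, 533–545 (1969)
16. Nash, J.: Continuity of solutions of parabolic and elliptic equations. Am. J. Math. **80**, 931–954 (1958)
17. Nesterov, Yu., Shikhman, V.: Quasi-monotone subgradient methods for nonsmooth convex minimization. J. Optim. Theory Appl. **165**, 917–940 (2015)
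18. Nesterov, Yu., Shikhman, V.: Algorithmic principle of least revenue for finding market equilibria. In: Goldengorin, B. (ed.) Optimization and Its Applications in Control and Data Sciences. Springer, Cham (2016)
19. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
20. Wang, Z., Wang, Y., Narang, I., Wang, F., Wang, Y., Maguluri, S.T.: Constant-stepsize stochastic approximation: finite-time convergence, Gaussian approximation, and tail bounds. arXiv:2602.13960 (2026)
21. Zhang, J., Mao, C., Mukherjee, D.: Scaling limits of constant-stepsize SGD at flat minima. arXiv:2607.16384 (2026)
22. Zhang, Y., Huo, D., Chen, Y., Xie, Q.: Prelimit coupling and steady-state convergence of constant-stepsize nonsmooth contractive SA. arXiv:2404.06023 (2024)
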